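# The Limits of Transfer in Reinforcement Learning when Task Changes Are Not Announced

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuynman and Ortner measure transfer by the mutual regret of $\aleph$ agents with common transition probabilities and individual reward functions. In their bound, the diameter $D$ of the environment disappears from the regret per agent as $\aleph$ grows. We determine how far this result extends when each agent works through $L\ge2$ tasks in $T$ steps. If the task changes are not announced, then with $S$ states and $A$ actions the minimax regret per agent is
$$\sqrt{DSAT/\aleph}+\sqrt{(A+D)SLT},$$
up to logarithmic factors, a lower order term and the trivial bound $T$. Thus a single unannounced change brings the diameter back, however many agents share their samples. Transfer reduces the regret by a factor of order $\sqrt{\min\{\aleph L,D\}}$ when changes are announced, and $\sqrt{\min\{\aleph L,D,A\}}$ when they are not. In particular, with a constant number of actions and no announcements, transfer gains at most logarithmic factors in the worst case.

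## 1 Introduction

When several tasks are set in one environment, its dynamics have to be learned only once. Tuynman and Ortner [15] turned this observation into a regret bound. They consider $\aleph$ agents in a Markov decision process (MDP) with $S$ states, $A$ actions and diameter $D$. Every agent has its own unknown reward function, and all observations are shared. Their bound on the regret per agent after $T$ steps is
$$\tilde O\big(DS\sqrt{AT/\aleph}+\sqrt{SAT}\big).\tag{1}$$
The first term pays for learning the transitions and vanishes for large $\aleph$. The second is the regret of a bandit problem with $SA$ arms. According to (1), enough transfer removes the whole cost of having to move around in an MDP.

### 1.1 Transfer with and without Announcements

In [15] the multi-agent setting stands in for a sequential one, in which a learner faces one task after another and is told when the task changes. Bounds for the sequential setting are left open there. We study a model that contains both settings and ask how much of (1) can be attained in it.

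The answer depends on whether the changes are announced. An agent that gets no announcements has to keep checking whether some other part of the state space has become more rewarding. No other agent can do this for it, because rewards are individual. Each check takes travel time even when the transitions are known. We determine the total cost of these checks.

### 1.2 Related Work

For one agent and one task, the lower bound $\Omega(\sqrt{DSAT})$ of Jaksch et al. [12] is matched by the algorithms of Boone and Zhang [6] and Zamir et al. [18]. Given $D$, the latter has a lower order term $\tilde O(DS^2A)$. Woo et al. [17] obtain the optimal speed-up for agents with different rewards in episodic MDPs. Their reward functions are known and fixed, so the costs studied here do not arise.

Unannounced changes are the subject of non-stationary reinforcement learning (RL). For communicating MDPs with $L$ stationary periods, Wei and Luo [16] prove a bound of $\tilde O(DS\sqrt{ALT})$, and need to know only one of $D$ and $L$. Mao et al. [13] give a lower bound of $\Omega(\sqrt{DSALT})$, and Gerogiannis et al. [10] give an episodic counterpart. In these models the transitions may change as well, so there is nothing to transfer. We are not aware of previous tight bounds for fixed transitions and unannounced reward changes in the average reward setting.

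For bandits, the rate with $L$ periods is $\tilde\Theta(\sqrt{ALT})$ [2, 3]. Our main lower bound hides a change in a rarely inspected time window, an idea due to Garivier and Moulines [9]. For stationary rewards on the nodes of a known graph, Zhang et al. [19] obtain regret $\tilde O(\sqrt{ST}+DS)$. Our bound for announced changes extends this to stochastic, unknown transitions and to rewards that depend on the action.

### 1.3 Contributions and Outline

Our main result is that unannounced changes cost each agent $\tilde\Theta(\sqrt{(A+D)SLT})$, in addition to its share of the cost of learning the transitions. The lower bound comes from a simple example. Most of the work lies in showing that no example is worse, so that $A$ and $D$ enter as a sum and not as the product familiar from other RL bounds. For comparison we also treat announced changes, where the cost of travel drops to $\tilde\Theta(DS)$ per task.

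Section 2 collects preliminaries and Section 3 defines the setting. Section 4 presents the lower bounds, the algorithms and the matching upper bounds. These are discussed in Section 5, and Section 6 lists open questions. The proofs are in the appendices.

## 2 MDP Preliminaries

An MDP has a set $\mathcal S$ of $S\ge2$ states and a set $\mathcal A$ of $A\ge2$ actions. Using a state-action pair $x=(s,a)$ gives a random reward in $[0,1]$ with mean $r(x)$, and a next state drawn from a distribution $p_x$. For a distribution $q$ and a function $f$ on $\mathcal S$, we write $qf$ for the mean and $\operatorname{Var}_q(f)$ for the variance of $f$ under $q$. Further, $(y)^+=\max\{y,0\}$.

### 2.1 The Diameter

**Definition 1.** The *diameter* of an MDP is the maximum over all states $s,s'$ of the minimal expected time needed to get from $s$ to $s'$.

Throughout, $D$ is an integer that bounds the diameter from above.

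### 2.2 Average Reward and Bias

If the diameter is at most $D$, the optimal average reward $\rho\in[0,1]$ does not depend on the initial state. Moreover, there is a *bias function* $h:\mathcal S\to[0,D]$ with
$$\rho+h(s)=\max_a\big\{r(s,a)+p_{s,a}h\big\}\qquad\text{for all }s.\tag{2}$$
See [14] for the existence of a solution and [4] for the bound on its range.

## 3 Transfer Learning with Changing Tasks

### 3.1 Sequences of Tasks

There are $\aleph$ agents, which act simultaneously for $T$ steps. They have the same unknown transition probabilities $p$, with diameter at most $D$. For each agent, the time horizon is divided into at most $L\le T$ intervals, called *tasks*. Within a task the agent's reward distributions are fixed and unknown. The tasks are chosen in advance and may differ between agents. A change of task does not affect the agent's state.

Given the history and the chosen actions, all rewards and transitions of a step are independent. All observations are shared after each step. We distinguish two cases:

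- Changes are *announced* if each agent is told when a new task begins. It is not told the new rewards.
- Changes are *hidden* if no such signal is given.

The case $L=1$ is the multi-agent setting of [15]. The case $\aleph=1$ with announced changes is their sequential setting with common transitions.

### 3.2 Mutual Regret and its Minimax Value

Let $\rho_t^\alpha$ be the optimal average reward of the task that agent $\alpha$ has at step $t$, and let $y_t^\alpha$ be the reward it obtains. Following [15], the *mutual regret* is
$$R^{\rm m}_T=\sum_{\alpha=1}^\aleph\sum_{t=1}^T(\rho^\alpha_t-y^\alpha_t).$$
We write $\mathcal R^{\rm ann}$ and $\mathcal R^{\rm hid}$ for the minimax value of $\mathbb E[R_T^{\rm m}]/\aleph$ with announced and hidden changes, respectively. Algorithms control all agents jointly, may be randomized, and know $S,A,D,\aleph,L$ and $T$.

## 4 Regret Bounds for Changing Tasks

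### 4.1 Lower Bounds on the Mutual Regret

**Theorem 1.** *There is an absolute constant $c>0$ such that for $S\ge16$, $A\ge2$, $D\ge12\lceil\log_AS\rceil$ and all $\aleph$ and $L\le T$,*
$$\mathcal R^{\rm hid}\ \ge\ c\min\Big\{T,\ \sqrt{DSAT/\aleph}+\sqrt{SALT}+\sqrt{DSLT}\Big\}\qquad\text{if }L\ge2,$$
$$\mathcal R^{\rm ann}\ \ge\ c\min\Big\{T,\ \sqrt{DSAT/\aleph}+\sqrt{SALT}+DSL\Big\}\qquad\text{if }L\ge1.$$
*The last term in each bound persists when the transitions are known and the rewards are deterministic.*

The example for the last terms has about $S$ places, and moving between any two of them costs regret of order $D$. An agent that inspects all places once every $w$ steps pays about $DST/w$ for travel. It may also overlook each change for about $w$ steps. No choice of $w$ makes $DST/w+Lw$ smaller than $\sqrt{DSLT}$. Appendix A contains the proof.

### 4.2 Tracking a Reward Level with Shared Information

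To match Theorem 1, an agent must be able to inspect an arbitrary MDP at a travel cost of order $DS$. The usual analysis of UCRL2 [12] charges $D$ for each of about $SA$ policy changes. A cost of $DSA$ per inspection would lead to $\sqrt{DSALT}$, and hence to no gain from transfer. We therefore use a building block without episodes.

Let $\iota=\lceil3\ln(2SA\aleph T)\rceil$. Let $N=N_t(x)$ be the number of uses of the pair $x$ by all agents before step $t$, and let $\hat p=\hat p_{t,x}$ be the empirical distribution of the observed next states. For $V:\mathcal S\to[0,D]$ define
$$b_{t,x}(V)=\inf_{0<\lambda\le1/(2D)}\Big\{\lambda\operatorname{Var}_{\hat p}(V)+\frac{2\iota}{\lambda N}\Big\},\qquad P_{t,x}V=\min\big\{D,\ \hat pV+b_{t,x}(V)\big\}.$$
If $N=0$, we set $P_{t,x}V=D$. This is a variant of the monotone optimistic estimate of [20]. Transition samples are never discarded.

A *tracker* belongs to one agent. It holds a table $V:\mathcal S\to[0,D]$, initially equal to $D$ everywhere, and stores the rewards from the steps at which it has acted. Let $\bar y_k(x)$ be the average of the last $k$ rewards it has stored for $x$. Its optimistic reward is
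$$u(x)=\min\Big\{1,\ \min_k\big(\bar y_k(x)+\sqrt{\iota/k}\big)\Big\},$$
with $u(x)=1$ if nothing is stored. Whenever the tracker acts, it is given a *level* $g\ge0$, the reward per step it should try to earn.

> **Algorithm 1: One step of a tracker at level $g$ in state $s$**
>
> 1. If the agent is in $s$ for the first time and is the $i$-th agent to get there (ties broken by agent number), play action number $i \bmod A$.
> 2. Otherwise play an action that maximizes $Q(a)=u(s,a)-g+P_{t,(s,a)}V$. If $\max_aQ(a)<0$, report a *failure*. If not, set $V(s)\leftarrow\min\{V(s),\max_aQ(a)\}$.
> 3. Store the observed reward.

Apart from estimation errors, any deficit against the level is paid for by lowering the table, which can absorb a total of $DS$. As long as the task has not changed, a failure shows that the level was too high. A tracker cannot fail at level $0$. Line 1 keeps large groups of agents from all trying the same unexplored action.

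The decreasing table comes from real-time dynamic programming [5], which was used for regret bounds in [8]. Playing for a prescribed level is known as satisficing [11].

It remains to choose the levels. For hidden changes, let $\kappa=(A+D)S\iota$. We assume $\kappa L\le T$, since otherwise the bound of Theorem 2 below holds for any algorithm. Let $\varepsilon$ be the smallest number of the form $2^{-j}$ with $\varepsilon\ge\sqrt{\kappa L/T}$, and set
$$B=\kappa/\varepsilon,\qquad\Theta=\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1\}.$$
Each agent keeps a base level $\ell$, a *main tracker* with offset $0$, and at most one further tracker, called a *scout*, for each offset $\theta\in\Theta$.

> **Algorithm 2: Step $t$ of an agent under hidden changes**
>
> 1. If $t=1$, or if the offsets $\theta_{t'}$ used in the current *epoch* add up to at least $108B$, start a new epoch. That is, replace the main tracker by a new one and set $\ell=1$.
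> 2. For each $\theta\in\Theta$ such that $B/\theta$ divides $t-1$, create a new scout with offset $\theta$. It replaces the previous one, if that is still present.
> 3. Let $\theta_t$ be the largest offset among the trackers present. Let the corresponding tracker act at level $\ell+\theta_t$.
> 4. If a scout has failed, remove it. If the main tracker has failed, lower $\ell$ by $\varepsilon$ and reset its table to $D$, keeping its stored rewards.

The use of fresh learners at several scales is taken from [3, 16]. Unlike those algorithms, ours does not restart on the basis of a statistical test. It restarts when the scouts have outbid the main tracker by about the cost of a restart. This allows us to charge unnecessary restarts to the error in the shared transition estimates.

### 4.3 Upper Bounds on the Mutual Regret

In what follows, $O(\cdot)$ hides absolute constants only.

**Theorem 2.** *With hidden changes, agents that use Algorithm 2 satisfy*
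$$\frac{\mathbb E[R^{\rm m}_T]}{\aleph}=O\Big(\iota\sqrt{DSAT/\aleph}+\iota^{3/2}\sqrt{(A+D)SLT}+\iota^3DS^2A^3/\aleph\Big).$$

With announcements, no scouts are needed.

> **Algorithm 3: An agent under announced changes**
>
> 1. At the start of each task, create a new tracker and set $U=1$.
> 2. At the $\tau$-th step of the task, let it act at level $g=\max\{0,\ U-24DS/\tau\}$.
> 3. If it fails, set $U\leftarrow g$ and reset its table to $D$, keeping its stored rewards.

**Theorem 3.** *With announced changes, agents that use Algorithm 3 satisfy*
$$\frac{\mathbb E[R^{\rm m}_T]}{\aleph}=O\Big(\iota\sqrt{DSAT/\aleph}+\sqrt{\iota SALT}+\iota DSL+\iota^3DS^2A^3/\aleph\Big).$$

The regret per agent never exceeds $T$. Hence both theorems match Theorem 1 up to logarithmic factors as soon as $\aleph T\ge DS^3A^5$. This condition concerns only the total experience of all agents. The individual tasks may be arbitrarily short.

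Learning $L$ tasks of length $T/L$ separately has minimax regret of order $\sqrt{DSALT}$ [12, 18]. Dividing this by our bounds gives the benefit of transfer.

**Corollary 1.** *Under the assumptions of Theorem 1, for $L\ge2$ and $T\ge D^2S^3A^5L$,*
$$\frac{\sqrt{DSALT}}{\mathcal R^{\rm ann}}=\tilde\Theta\Big(\sqrt{\min\{\aleph L,D\}}\Big),\qquad\frac{\sqrt{DSALT}}{\mathcal R^{\rm hid}}=\tilde\Theta\Big(\sqrt{\min\{\aleph L,D,A\}}\Big).$$

## 5 Discussion

Let $n=\aleph L$ be the total number of tasks and $m=T/L$ their average length. The minimax regret per task is then of order
$$\sqrt{DSAm/n}\ +\ \sqrt{SAm}\ +\ \begin{cases}DS&\text{if changes are announced,}\\ \sqrt{DSm}&\text{if changes are hidden.}\end{cases}$$
The three terms pay for learning the transitions, for learning the rewards, and for travel. Only the first can be shared.

With announcements, it does not matter whether the $n$ tasks are arranged in parallel or in sequence. This supports the use of the multi-agent setting as a proxy in [15]. Without announcements the proxy fails once $D$ is large compared to $A$. For two actions and two tasks per agent, even knowing the transitions exactly saves only logarithmic factors over an isolated agent that has to learn them.

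For many actions, on the other hand, transfer remains useful under hidden changes. Already for one agent and $L\ge\min\{A,D\}$, Theorem 2 lies a factor of about $\sqrt{\min\{A,D\}}$ below the lower bound $\sqrt{DSALT}$ for changing transitions.

Finally, the travel term is present even for $L=1$, so (1) cannot hold for all $\aleph$ and $T$, as Theorem 1 of [15] states. Take $\aleph=D^2S$, $T=DS$ and confidence parameter $1/T$. That theorem would bound the expected regret per agent by $O(S\sqrt{AD\log(SAD)})$. For fixed $S,A$ and large $D$, this contradicts our lower bound $cDS$. The proof in [15] contains a term of order $DSA\aleph\log T$ that is absorbed in the final simplification. Our results show that an additive term is needed, and that its optimal order is $DS\aleph$. It matters only when $T$ is at most of order $D^2S/A$.

## 6 Open Questions and Future Work

Algorithm 2 uses both $D$ and $L$. We do not know whether the same rate is attainable without this knowledge. The reduction of [16] does not apply directly, because it asks for a regret guarantee for each single instance of the base learner, whereas we control the transition error only in total.

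The lower order term $DS^2A^3$ is probably not optimal. For $\aleph=1$ our proof already gives $DS^2A$. Further natural questions concern rewards that drift gradually, and bounds on the regret of a particular agent under hidden changes.

## Appendix A: Proof of Theorem 1

It suffices to prove each of the terms separately, truncated at $T$. Lower bounds for announced changes also hold for hidden changes. The arguments in A.4 and A.5 adapt the standard ones of [2, 7, 12].

### A.1 The Environment

Arrange $S-1$ states in an $A$-ary tree, filled level by level from left to right. It has $n\ge(S-1)/2$ leaves, so $n\ge8$, and depth $d\le\lceil\log_AS\rceil$. In an inner node every action leads deterministically to a child, and each child is reached by some action.

Let $H=D/3$, so that $H\ge2(d+1)$. In the remaining state $z$, every action leads to the root with probability $1/H$ and otherwise stays in $z$. All agents start at the root.

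In A.2–A.4, one action of each leaf leads to $z$ and the other $A-1$ actions are loops. The diameter is at most $2d+1+H\le D$.

Fix an agent and a time interval $I$, and let $Z_I$ be the number of steps of $I$ that the agent spends in $z$. The expected number of its transitions from $z$ to the root during $I$ is $\mathbb E[Z_I]/H$. It needs such a transition to get from one leaf to another. Therefore
$$\mathbb E[\text{number of different leaves visited during }I]\le1+\mathbb E[Z_I]/H.\tag{3}$$

Let $r_0$ be the deterministic reward function that equals $0$ in $z$ and $1/2$ elsewhere. For a leaf $i$, let $r_i$ equal $1$ in leaf $i$ and agree with $r_0$ elsewhere. Under $r_0$ the regret during $I$ is $Z_I/2$. Under $r_i$ every step outside leaf $i$ has regret at least $1/2$.

In A.2–A.4 we cut time into blocks of equal length and draw the rewards independently for each agent and block. Leftover steps continue the last task. The optimal average reward will always equal the largest mean reward, so no step has negative expected regret. It thus suffices to bound the regret of one agent in one block, with the rewards of all other agents and blocks fixed, and to add up.

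### A.2 The Term $\sqrt{DSLT}$ for Hidden Changes

Use $\lfloor L/2\rfloor\ge L/3$ blocks of length $m=\lfloor T/\lfloor L/2\rfloor\rfloor\ge T/L$. In a block, mark $k$ disjoint windows of $w$ consecutive steps, where
$$k=\max\big\{1,\lfloor\sqrt{m/(nH)}\rfloor\big\},\qquad w=\lfloor m/k\rfloor.$$
With probability $1/2$, the reward is $r_0$ throughout the block. Otherwise we draw a window $I$ and a leaf $i$ uniformly, and the reward switches from $r_0$ to $r_i$ at the start of $I$. Each block contains at most two tasks.

Let $R_0$ be the agent's expected regret in the block in the first case. Suppose that $R_0\le knH/8$. By (3), the expected number of leaves visited during a uniformly chosen window is then at most
$$1+\frac{2R_0}{kH}\le1+\frac n4\le\frac n2.$$
So under $r_0$, a random leaf $i$ is not visited during a random window $I$ with probability at least $1/2$.

The switch to $r_i$ changes no observation of any agent during $I$ until our agent visits leaf $i$. The probability of missing the leaf is therefore the same in the second case, and the expected regret in that case is at least $w/4$.

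Whatever the value of $R_0$, the expected regret in the block is thus at least
$$\tfrac12\min\{knH/8,\ w/4\}\ \ge\ \tfrac1{32}\min\{m,\sqrt{nHm}\}.$$
Here we used that $knH$ and $w$ are both at least $\frac12\sqrt{nHm}$ if $m\ge nH$, and that $k=1$ and $w=m$ otherwise. Summing over blocks gives $\Omega(\min\{T,\sqrt{DSLT}\})$ per agent.

### A.3 The Term $DSL$ for Announced Changes

Use $L$ announced blocks of length $m=\lfloor T/L\rfloor$, each with reward $r_i$ for a uniformly chosen leaf $i$. Let $I$ consist of the first $w=\min\{m,\lfloor nH/4\rfloor\}$ steps of the block.

If the reward were $r_0$, then by (3) the agent would visit at most $1+n/4\le n/2$ leaves during $I$ in expectation. As in A.2, it misses leaf $i$ with probability at least $1/2$ and has expected regret at least $w/4$. This gives $\Omega(\min\{T,DSL\})$ per agent.

### A.4 The Term $\sqrt{SALT}$

Let $\mathbb P_0,\mathbb P_1,\dots,\mathbb P_K$ be probability measures with $K\ge8$, and let $Y_1,\dots,Y_K\ge0$ be random variables with $\sum_xY_x\le1$. Suppose that $\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le\frac K{32}\mathbb E_0Y_x$ for all $x$. By the inequalities of Pinsker and Jensen,
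$$\frac1K\sum_x\mathbb E_xY_x\le\frac1K\sum_x\Big(\mathbb E_0Y_x+\sqrt{K\,\mathbb E_0Y_x/64}\Big)\le\frac1K+\frac18\le\frac14.\tag{4}$$

Use the blocks of A.3. All rewards are Bernoulli with mean $1/2$, except for a uniformly chosen one of the $K=n(A-1)$ loops. This loop $x$ has mean $1/2+\eta$, where $\eta=\frac1{12}\min\{1,\sqrt{K/m}\}$.

Let $\mathbb P_x$ be the resulting law of all observations, and $\mathbb P_0$ the law without a special loop. Let $Y_x$ be the fraction of the block in which the agent uses $x$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le4\eta^2m\,\mathbb E_0Y_x\le\tfrac K{32}\mathbb E_0Y_x.$$
By (4), the expected regret in the block is at least $\frac34\eta m$. This gives $\Omega(\min\{T,\sqrt{SALT}\})$ per agent.

### A.5 The Term $\sqrt{DSAT/\aleph}$

Now all agents always have reward $1$ in $z$ and $0$ elsewhere. We change the transitions of the $K=nA$ pairs at the leaves. Such a pair $y$ at depth $d_y$ leads to $z$ with probability $q_y=(d_y+1)/H\le1/2$, and otherwise to the root. This defines $\mathbb P_0$. Under $\mathbb P_x$, the probability for the pair $x$ is raised to $(1+\eta)q_x$, where $\eta=\frac1{12}\min\{1,\sqrt{KH/(\aleph T)}\}$.

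From any state the root is reached in expected time at most $d+1+H$. From the root any state can be reached in expected time at most $H$. So the diameter is at most $D$. Always heading for $x$ gives average reward $\frac{1+\eta}{2+\eta}\ge\frac12+\frac\eta5$.

Let $n_y$ be the number of uses of $y$ by all agents, and let $Y_y=(d_y+1)n_y/(\aleph T)$. Let $G_x$ be the expected fraction of all $\aleph T$ steps spent in $z$ under $\mathbb P_x$. Each use of $y$ accounts for $d_y+1$ steps in the tree, and each stay in $z$ lasts at most $H$ steps in expectation. Hence
$$G_x+\sum_y\mathbb E_xY_y\le1,\qquad G_x\le\sum_y\mathbb E_xY_y+\eta\,\mathbb E_xY_x,$$
so that $G_x\le\frac12+\frac\eta2\mathbb E_xY_x$.

The divergence between Bernoulli laws with means $q$ and $q'$ is at most $(q-q')^2/(q'(1-q'))$. Therefore
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le4\eta^2q_x\mathbb E_0n_x=\frac{4\eta^2\aleph T}{H}\,\mathbb E_0Y_x\le\tfrac K{32}\mathbb E_0Y_x.$$
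By (4), for some $x$ the regret per agent is at least $(\frac15-\frac18)\eta T=\Omega(\min\{T,\sqrt{DSAT/\aleph}\})$. This completes the proof of Theorem 1. ∎

## Appendix B: Analysis of Trackers

This appendix applies to both Algorithm 2 and Algorithm 3. In both, all levels lie in $[0,2]$, because no tracker fails at level $0$.

### B.1 Confidence Intervals

Fix a bias function for each of the at most $\aleph L$ tasks. Let $\mathcal G$ be the event that the following statements hold at all steps $t$ and for all pairs $x$. In the first two we abbreviate $p=p_x$ and $\hat p=\hat p_{t,x}$, and assume $N=N_t(x)\ge1$.

- **(G1)** $|(\hat p-p)h|\le\sqrt{2\operatorname{Var}_{\hat p}(h)\iota/N}+3D\iota/N$ for each of the bias functions $h$.
- **(G2)** $|\hat p(s')-p(s')|\le\sqrt{2p(s')\iota/N}+\iota/N$ for all states $s'$.
- **(G3)** Each average $\bar y_k(x)$ of each tracker is within $\sqrt{\iota/k}$ of the average of the corresponding $k$ mean rewards.

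The next states observed for $x$ can be regarded as successive entries of an i.i.d. list. For fixed $x$, $N$ and $h$, statement (G1) is the empirical Bernstein inequality [1, Theorem 1], which fails with probability at most $3e^{-\iota}$. For fixed $x$, $N$ and $s'$, statement (G2) fails with probability at most $2e^{-\iota}$ by Bernstein's inequality.

An average in (G3) is identified by the agent, the step of its first reward, and $k$. The acting tracker and the action are chosen before each reward is drawn. So the centered rewards, padded with zeros if necessary, form a martingale difference sequence. Azuma–Hoeffding bounds the probability of a violation by $2e^{-2\iota}$.

A union bound now gives
$$\mathbb P(\mathcal G^c)\le7(SA\aleph T)^2e^{-\iota}\le1/(\aleph T).\tag{5}$$

A *run* of a tracker lasts from an initialization or reset of its table until its next failure or its removal.

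**Lemma 1.** *On $\mathcal G$, suppose that a tracker is created during a task with optimal average reward $\rho$ and fails during the same task. Then some level in the failing run exceeds $\rho$.*

*Proof.* For $\lambda\le1/(2D)$, the derivative of $\hat pV+\lambda\operatorname{Var}_{\hat p}(V)$ with respect to $V(s')$ is $\hat p(s')\big(1+2\lambda(V(s')-\hat pV)\big)\ge0$. Hence $P_{t,x}V$ is nondecreasing in $V$.

Split $2\iota/(\lambda N)$ into $\iota/(2\lambda N)+3\iota/(2\lambda N)$. By the AM–GM inequality and $\lambda\le 1/(2D)$, the bonus $b_{t,x}(h)$ is at least the right-hand side of (G1). So $P_{t,x}h\ge p_xh$ for the bias $h$ of the task. All rewards stored by the tracker come from this task, so $u\ge r$ by (G3).

Suppose that all levels of the run are at most $\rho$. Initially $V\ge h$. As long as this holds, (2) gives
$$\max_aQ(a)\ge\max_a\{r(s,a)-\rho+p_{s,a}h\}=h(s)\ge0.$$
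Thus the tracker does not fail, and its update preserves $V\ge h$. ∎

### B.2 The Overhead of an Agent

Fix an agent. At step $t$, let $x_t=(s_t,a_t)$ be its pair, let $p_t=p_{x_t}$, and let $r_t$ be the current mean reward of $x_t$. Let $\rho_t$ and $h_t$ belong to its current task. Let $g_t$ be the level. Let $V_t$ and $u_t=u(x_t)$ be the table and the optimistic reward of the acting tracker at the start of the step. Set $V_{T+1}=0$.

Call the step *regular* if it is neither a first visit nor a failure. At a regular step, let $d_t$ be the amount by which the table is lowered, and let $e_t=(P_{t,x_t}V_t-p_tV_t)^+$. At all other steps, let $d_t=3D$ and $e_t=0$. Then
$$V_t(s_t)-p_tV_t\le u_t-g_t+d_t+e_t.\tag{6}$$
At regular steps this follows from $V_t(s_t)-d_t\le Q(a_t)$. At other steps it follows from $V_t\le D$ and $g_t\le2\le2D$.

Let $w_t=(V_t(s_{t+1})-V_{t+1}(s_{t+1}))^+$. The agent's *shortfall*, *excess*, *overhead* and *transition error* are, in this order,
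$$\Lambda=\sum_t(\rho_t-g_t)^+,\quad X=\sum_t(g_t-\rho_t)^+,\quad C=\sum_t\big(d_t+w_t+(u_t-r_t)^+\big),\quad E=\sum_te_t.$$
A *piece* is the set of steps within one task at which one particular tracker acts.

**Lemma 2.** *(i) If the agent starts $n$ runs, then $\sum_t(d_t+w_t)\le12DSn$.*

*(ii) On $\mathcal G$, any $k$ pieces with a total of $m$ steps contribute at most $6\sqrt{\iota SAkm}$ to $\sum_t(u_t-r_t)^+$.*

*Proof.* (i) During a run the table is lowered by at most $DS$ in total. There are at most $n$ failures and $S$ first visits. So $\sum_td_t\le DSn+3Dn+3DS$.

If the same run acts at steps $t$ and $t+1$, then $w_t\le d_t$. The acting run changes only when some run begins or ends. Hence there are at most $2n$ remaining steps, including $t=T$, and each has $w_t\le D$. The total is at most $2DSn+8Dn+6DS\le12DSn$.

(ii) Consider the $j$-th use of a pair within a piece. If $j\ge2$, the last $j-1$ rewards stored for it come from the current task. So (G3) gives $u_t-r_t\le2\sqrt{\iota/(j-1)}\le3\sqrt{\iota/j}$. The last bound also holds for $j=1$. Sum over $j$, and apply Cauchy–Schwarz to the $SAk$ combinations of a pair and a piece. ∎

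### B.3 The Shared Transition Error

A bar denotes the expectation of the sum over all agents, as in $\bar E$. Let
$$Z=\iota\sqrt{DSA\aleph T}+\iota^3DS^2A^3.$$
The next lemma uses the technique of bounding the variance of the difference between estimated and true values, cf. [18, 20]. Here it has to work for tables that need not be optimistic, since they may stem from an earlier task.

**Lemma 3.** $\bar E\le\frac15(\bar\Lambda+\bar C+\bar E)+O(Z+\aleph DSL)$.

*Proof.* Let $f_t=V_t-h_t+D$, which has values in $[0,2D]$. Write $N_t^+(x)=\max\{1,N_t(x)\}$.

*Step 1: A single step.* We work on $\mathcal G$, drop the indices, and first assume $N\ge1$. As shown in the proof of Lemma 1, $(\hat p-p)h\le b(h)$. Hence
$$PV-pV\le b(V)+b(h)+(\hat p-p)f.$$

By (G2), $\hat p(s')\le2p(s')+\frac{3\iota}{2N}$. So every $W:\mathcal S\to[0,D]$ satisfies $\operatorname{Var}_{\hat p}(W)\le2\operatorname{Var}_p(W)+\frac{3SD^2\iota}{2N}$. For $\lambda\le1/(2D)$ this yields
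$$b(W)\le2\lambda\operatorname{Var}_p(W)+(2/\lambda+DS)\,\iota/N.$$
Next, (G2) and the AM–GM inequality give
$$(\hat p-p)f=\sum_{s'}\big(\hat p(s')-p(s')\big)\big(f(s')-pf\big)\le\frac{\operatorname{Var}_p(f)}{100D}+\frac{52DS\iota}N.$$
Also, $\operatorname{Var}_p(V)\le2\operatorname{Var}_p(h)+2\operatorname{Var}_p(f)$. Altogether, for every $\lambda\in(0,1/(100D)]$,
$$e_t\le6\lambda\operatorname{Var}_{p_t}(h_t)+\frac{\operatorname{Var}_{p_t}(f_t)}{20D}+\Big(\frac4\lambda+54DS\Big)\frac{\iota}{N_t^+(x_t)}.\tag{7}$$
This also holds for $N=0$, because $e_t\le D$.

We further need the cruder bound
$$e_t\le4D\sqrt{S\iota/N_t^+(x_t)}.\tag{8}$$
It is trivial for $N\le4S\iota$. Otherwise, (G2) gives $(\hat p-p)V\le\frac D2\|\hat p-p\|_1\le D\sqrt{S\iota/N}$, and the choice $\lambda=\sqrt{\iota/N}/D$ gives $b(V)\le3D\sqrt{\iota/N}$.

*Step 2: Counting visits.* Fix a pair $x=(s,a)$. Let $v_t$ be the number of agents that use $x$ at step $t$ and for which this step is regular. Then $N_{t+1}\ge N_t+v_t$. Call $t$ *crowded* for $x$ if $v_t>N_t^+$.

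Since $y\le2\ln(1+y)$ for $y\in[0,1]$, the steps that are not crowded satisfy
$$\sum_tv_t/N_t^+\le1+2\ln(\aleph T)\le\iota.$$

At a crowded step we have $N_t^+<\aleph$ and $N_{t+1}\ge2N_t^+$. So there are at most $1+\log_2\aleph\le\iota$ crowded steps, and none if $\aleph=1$. If $m$ agents have been in $s$ before step $t$, then $v_t\le m$, and line 1 of Algorithm 1 ensures $N_t\ge\lfloor m/A\rfloor$. Hence $v_t\le\min\{\aleph,2AN_t^+\}$.

By (8), a crowded step contributes an error of at most $4D\sqrt{2SA\aleph\iota}$. Summed over all pairs and crowded steps, this is at most
$$6D(SA\iota)^{3/2}\sqrt\aleph\le3\aleph DS+3\iota^3DS^2A^3.$$

We use (7) for all other steps. By (5), the event $\mathcal G^c$ contributes at most $D$ to $\bar E$. Writing $\Sigma_h=\sum_t\operatorname{Var}_{p_t}(h_t)$ and $\Sigma_f=\sum_t\operatorname{Var}_{p_t}(f_t)$, we obtain
$$\bar E\le6\lambda\bar\Sigma_h+\frac{\bar\Sigma_f}{20D}+\frac{4\iota^2SA}\lambda+O\big(\aleph DS+\iota^3DS^2A^3\big).\tag{9}$$

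*Step 3: The variances.* Any $\varphi:\mathcal S\to[0,M]$ satisfies
$$\operatorname{Var}_{p_t}(\varphi)\le p_t(\varphi^2)-\varphi(s_t)^2+2M\big(\varphi(s_t)-p_t\varphi\big)^+.$$
If $\varphi$ is determined at the start of step $t$, then in expectation $p_t(\varphi^2)$ can be replaced by $\varphi(s_{t+1})^2$.

Take $\varphi=D-h_t$. By (2), $\varphi(s_t)-p_t\varphi\le\rho_t-r_t\le1$. The squares telescope within each task. Thus
$$\bar\Sigma_h\le\aleph D^2L+2D\aleph T.$$

Now take $\varphi=f_t$. By (2) and (6),
$$f_t(s_t)-p_tf_t\le(u_t-r_t)^++(\rho_t-g_t)^++d_t+e_t.$$
If $t$ and $t+1$ lie in the same task, then $f_t(s_{t+1})^2-f_{t+1}(s_{t+1})^2\le4Dw_t$. So the terms $f_t(s_{t+1})^2-f_t(s_t)^2$ of one agent sum to at most $4D^2L+4D\sum_tw_t$. Thus
$$\bar\Sigma_f\le4D\big(\bar\Lambda+\bar C+\bar E+\aleph DL\big).$$

Insert both bounds into (9) and choose $\lambda=\min\{1/(100D),\ \iota\sqrt{SA/(D\aleph T)}\}$. ∎

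### B.4 From Levels to Regret

**Lemma 4.** *Let $Y\ge DSL$ be a number such that on $\mathcal G$ every agent has $\Lambda\le Y$ and $C\le X/2+Y$. Then $\mathbb E[R_T^{\rm m}]=O(Z+\aleph Y)$.*

*Proof.* For each agent,
$$\mathbb E\sum_t\big(p_tV_t-V_t(s_t)\big)=\mathbb E\sum_t\big(V_t(s_{t+1})-V_t(s_t)\big)\le\mathbb E\sum_tw_t.$$
So (6) gives $\mathbb E\sum_t(g_t-r_t)\le\mathbb E[C+E]$. Similarly, (2) and telescoping within each task give $\mathbb E\sum_t(r_t-\rho_t)\le DL$. Since $\sum_t(g_t-\rho_t)=X-\Lambda$, it follows that
$$\mathbb E[R_T^{\rm m}]\le\bar\Lambda+\bar C+\bar E,\qquad\bar X\le\bar\Lambda+\bar C+\bar E+\aleph DL.\tag{10}$$

A single step adds at most $1$ to $\Lambda$ and at most $5D$ to $C$. By (5) and the assumption, $\bar\Lambda=O(\aleph Y)$ and $\bar C\le\bar X/2+O(\aleph Y)$. With the second part of (10), this gives $\bar C\le\bar E+O(\aleph Y)$.

Lemma 3 now yields $\bar E\le\frac25\bar E+O(Z+\aleph Y)$. So $\bar E$ and $\bar C$ are both $O(Z+\aleph Y)$, and the first part of (10) proves the claim. ∎

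## Appendix C: Proof of Theorem 2

The parameters of Algorithm 2 satisfy
$$DSL\le LB\le\varepsilon T\le2\sqrt{\kappa LT},\qquad|\Theta|\le\iota.$$
It therefore suffices to verify the assumption of Lemma 4 with $Y=O(\iota\varepsilon T)$. Fix an agent and assume $\mathcal G$. Let $\ell_t$ be the base level used at step $t$, so that $g_t=\ell_t+\theta_t$.

Call a step *stale* if its epoch began before its task, and *fresh* otherwise. At a fresh step, either $\ell_t=1$, or the main tracker has failed at level $\ell_t+\varepsilon$ during the current task. In the second case Lemma 1 applies. Hence
$$\ell_t\ge\rho_t-\varepsilon\qquad\text{at all fresh steps.}\tag{11}$$
The stale steps of a task form an interval within a single epoch. Their offsets therefore add up to at most $108B+1\le109B$.

**The shortfall.** Steps with $\rho_t-\ell_t\le\varepsilon$ contribute at most $\varepsilon T$ to $\Lambda$. By (11), all other steps are stale.

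Consider the stale steps of a task with optimal average reward $\rho$. There $\ell_t$ is nonincreasing. So for each $\theta\in\Theta$, those with $\theta\le\rho-\ell_t<2\theta$ form an interval $I_\theta$.

At most $B/\theta$ steps of $I_\theta$ pass before a scout with offset $\theta$ is created, and they contribute at most $2B$ to $\Lambda$. Scouts with this offset that are created during $I_\theta$ receive only levels $\ell_t+\theta\le\rho$ while $I_\theta$ lasts. By Lemma 1 they do not fail during $I_\theta$. For the rest of $I_\theta$ we thus have $\theta_t\ge\theta$, and so $\rho-g_t<2\theta-\theta_t\le\theta_t$.

Summing over offsets and tasks gives
$$\Lambda\le\varepsilon T+L\big(2B|\Theta|+109B\big)=O(\iota\varepsilon T).$$

**The number of epochs.** Let $\Psi=\sum_t\theta_t$, and let $K$ be the number of epochs. By (11), fresh steps have $\theta_t\le(g_t-\rho_t)^++\varepsilon$. Together with the restart rule, this gives
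$$\Psi\le X+\varepsilon T+109BL,\qquad K\le1+\frac{\Psi}{108B}.\tag{12}$$

**The overhead.** Each epoch contains at most $1+1/\varepsilon\le2/\varepsilon$ runs of the main tracker. Since $T\theta/B\ge L\ge1$, at most $2T\theta/B$ scouts have offset $\theta$. So there are at most $2K/\varepsilon+4T/B$ runs. By Lemma 2(i) and $DS\le\kappa=\varepsilon B$,
$$\sum_t(d_t+w_t)\le24KB+48\varepsilon T.$$

The main trackers account for at most $K+L$ pieces. By Lemma 2(ii) and $\iota SA\le\varepsilon B$, their contribution to $\sum_t(u_t-r_t)^+$ is at most
$$6\sqrt{(K+L)B\cdot\varepsilon T}\le3(K+L)B+3\varepsilon T.$$

The scouts with offset $\theta$ account for at most $2T\theta/B+L\le3T\theta/B$ pieces. If they act for $m_\theta$ steps in total, their contribution is at most
$$6\sqrt{3\varepsilon T\cdot\theta m_\theta}\le\theta m_\theta/4+108\,\varepsilon T.$$

We add these bounds, note that $\sum_\theta\theta m_\theta=\Psi$, and apply (12):
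$$C\le27KB+\Psi/4+O(\iota\varepsilon T)\le\Psi/2+O(\iota\varepsilon T)\le X/2+O(\iota\varepsilon T).$$
Theorem 2 follows from Lemma 4. ∎

## Appendix D: Proof of Theorem 3

Fix an agent, assume $\mathcal G$, and write $\beta=24DS$. Consider a task with optimal average reward $\rho$, and let $U_\tau$ be the value of $U$ at the start of its $\tau$-th step.

Levels do not decrease within a run. So by Lemma 1, a failure can only occur at a level above $\rho$, and $U\ge\rho$ holds throughout the task. The shortfall at the $\tau$-th step is therefore at most $\beta/\tau$, which gives $\Lambda\le\iota\beta L$.

A failure at the $\tau$-th step occurs at a positive level, so it lowers $U$ by exactly $\beta/\tau$. This amount is contained in each of $U_1-\rho,\dots,U_\tau-\rho$. If the task has $F'$ failures, then
$$\beta F'\le\sum_\tau(U_\tau-\rho)\le\sum_\tau\big((g_\tau-\rho)^++\beta/\tau\big).$$
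Hence the total number $F$ of failures satisfies $\beta F\le X+\iota\beta L$.

There are at most $L+F$ runs and at most $L$ pieces. Lemma 2 gives
$$C\le12DS(L+F)+6\sqrt{\iota SALT}\le X/2+O\big(\iota DSL+\sqrt{\iota SALT}\big).$$
Theorem 3 follows from Lemma 4. ∎
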